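# A Subexponential Algorithm for Integer Programs Described by Parity Cuts

Claude

*Autonomous unpublished manuscript*

The blossom inequalities for matchings are parity cuts: they are obtained by halving a sum of given inequalities and rounding. Suppose that a bounded system of $m$ inequalities in $n$ variables, together with its parity cuts, describes the convex hull of its integer solutions. This fact alone is shown to yield an algorithm for the integer program, with running time $m^{O(\sqrt{n\log m})}$ times a polynomial in the input length. Without the supposition, the algorithm computes a valid bound at least as strong as the one given by all the parity cuts. The exponent $1/2$ of $n$ is optimal if learning parities in dimension $N$, at noise rate $1/(16\sqrt N)$, requires time $2^{N^{1/2-o(1)}}$.

## Section 1

An algorithm is given for every bounded integer program whose convex hull can be described in the way that Edmonds [6] described the matchings of a graph. Each of his blossom inequalities is half a sum of degree and nonnegativity constraints, with the right side rounded down. Such *parity cuts*, also called $\{0,\frac12\}$-cuts [2], can be formed for any system with integer data.

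In [6] the description and an efficient algorithm were found together, and the moral drawn was that the structure of the inequalities matters more than their number. We ask how much of an algorithm the description supplies when nothing else is known about the problem.

It supplies a subexponential one. If parity cuts describe the integer hull of a bounded system of polynomial length in $n$ variables, an optimum can be found in time $2^{\tilde O(\sqrt n)}$. If the system consists of nonnegativity and $k$ other inequalities, the time is also at most $m^{O(\sqrt k)}$ times a polynomial. For example, consider any hypergraph on $k$ nodes whose matching polytope is given by its degree constraints, nonnegativity and parity cuts. A maximum-weight matching is found within this bound, whereas dynamic programming over sets of nodes takes $2^k$ steps.

We also show that a polynomial algorithm is not to be expected, under the low-noise parity assumption of the kind introduced in cryptography by Alekhnovich [1]. At the presently known level of hardness of that problem, the upper and lower bounds agree in the exponent $1/2$.

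The question goes back to Chvátal [3, sec. 7]. He noted that programs solved by a bounded number of rounds of rounding have good characterizations, and asked whether they have good algorithms. The case of one round was studied by Cornuéjols, Lee and Li [4]. Del Pia [5] recently showed that, with arbitrary multipliers, this case is as hard as lattice problems.

For parity cuts, Caprara and Fischetti [2] proved that finding a violated cut is NP-hard, and gave polynomial algorithms for special matrices. Approximation results for packing problems are given in [8]. For general integer programs the best known dependence on $n$ is $(\log n)^{O(n)}$ [16]. We know of no earlier subexponential algorithm that uses only the assumption that parity cuts suffice.

Our algorithm does not try to find a violated parity cut. It finds some valid inequality that is violated at least as much. The division into short and long sets on which it rests recalls Lehman's width-length inequality [14]. Section 5 uses Prange's information sets [15], with weights similar to those used in sparsifying codes [13]. Section 7 combines Alekhnovich's trapdoor with linear programming decoding [9].

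## Section 2

Let $A$ be an integer $m\times n$ matrix and $b$ an integer vector, and suppose that $P=\{x: Ax\le b\}$ is bounded. We may assume that $P$ is nonempty, so that $m>n$. Let $P_I$ be the convex hull of the integer points of $P$, and let $s(x)=b-Ax$ be the vector of slacks. For a vector $a$ and a set $B$ of indices, $a(B)$ means $\sum_{i\in B}a_i$.

Fix an integer $q\ge2$. For $1\le\beta\le q-1$, let $V^\beta$ consist of the vectors $v\in\{0,\dots,q-1\}^m$ such that

(1) $vA\equiv0$ and $vb\equiv\beta \pmod q$.

At an integer point of $P$, the number $v\cdot s(x)$ is nonnegative and congruent to $\beta$. Hence $P_I$ satisfies

(2) $v\cdot s(x)\ge\beta$.

This is the inequality $(vA/q)x\le\lfloor vb/q\rfloor$, called a *cut modulo $q$*. Let $P_q$ be the set of points of $P$ that satisfy all these cuts. Thus $P_I\subseteq P_q\subseteq P$. The parity cuts are the cuts modulo 2.

For matchings, let $v$ select the degree constraints at an odd set of nodes and the nonnegativity constraints of the edges leaving that set. Then (2) is the blossom inequality of the set. So theorem (P) of [6] gives $P_2=P_I$ for every graph.

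**THEOREM (A):** *There is a deterministic algorithm which, given $A$ and $b$ with $P$ bounded, an integer vector $c$, and $2\le q\le n$, either reports correctly that $P$ has no integer point, or returns an integer $t$ and a point $y$ such that*

(3) *$y\in P_q$, $\;cy\ge t$, and $cz\le t$ for every integer point $z$ of $P$.*

*If $P_q=P_I$, an integer point maximizing $cx$ can be found whenever one exists. The running time is a polynomial in the input length, multiplied by*

(a) *$m^{O(\sqrt{qn\log q\,\log m})}$ in general;*

(b) *$m^{O(\sqrt k)}$ if $q=2$ and the system consists of $x\ge0$ and $k$ other inequalities.*

All implied constants are absolute. The first assertion makes no assumption about $P_q$. It gives an upper bound $t$ on the integer optimum which is no greater than the maximum over $P_q$. In particular, $t$ is the integer optimum whenever the cuts close the gap for the given objective.

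No fixed linear program could give (b), even with extra variables. For matchings on $k$ nodes, such a program needs $2^{\Omega(k)}$ inequalities [17].

## Section 3

Fix $\beta$, and write $V=V^\beta$. For $z\in\mathbb Z^n$, let $r(z)\in\{0,\dots,q-1\}^m$ be the residue of $s(z)$ modulo $q$. Call a nonnegative real vector $a$ *valid* if
$$a\cdot r(z)\ge\beta\quad\text{for all } z\in\mathbb Z^n .$$
Every member of $V$ is valid. If $z$ is an integer point of $P$, then $s(z)\ge r(z)$. So each valid $a$ gives an inequality $a\cdot s(x)\ge\beta$ that holds on $P_I$.

**THEOREM (S):** *Suppose that $V$ is nonempty and that $w\ge0$ is rational. Within the time bounds of theorem (A), with $w$ counted as part of the input, one can find a valid $a$ such that*
$$a\cdot w\le\min_{v\in V}v\cdot w .$$
*The encoding length of $a$ is bounded by a polynomial in $m$, independently of $w$.*

For $E\subseteq\{1,\dots,m\}$, let $V_E$ consist of the members of $V$ that vanish outside $E$. Whether $V_E$ is empty can be decided in polynomial time by solving linear congruences.

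For each $E$ with $V_E\ne\emptyset$, we shall specify an explicit list $\mathcal R$ of vectors in $\{0,\dots,q-1\}^E$, and a family $\mathcal B$ of nonempty subsets of $E$, called *blocks*. Consider the following inequalities for a vector $a$ that vanishes outside $E$:

(4) $a\ge0$; $\quad a\cdot r\ge\beta$ for $r\in\mathcal R$; $\quad a(B)\ge1$ for $B\in\mathcal B$.

The lists and blocks will have four properties.

(5) $v\cdot r\ge\beta$ for all $v\in V_E$ and $r\in\mathcal R$.

(6) Every solution of (4) is valid.

(7) For any nonnegative weights, a block of least weight can be found in polynomial time, if there is a block.

(8) Starting from $E=\{1,\dots,m\}$, one can delete a block of the current set at most $D$ times in succession while keeping $V_E$ nonempty.

Members of $V_E$ are not required to satisfy the block inequalities. The algorithm makes progress from their failure to do so.

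Begin with $E=\{1,\dots,m\}$. At a set $E$, minimize $a\cdot w$ subject to (4). This program is feasible, since adding the all-ones vector on $E$ to a member of $V_E$ gives a solution. Its dual maximizes $\beta\sum\lambda_r+\sum\mu_B$ subject to

(9) $\lambda,\mu\ge0$ and $\sum_r\lambda_r r+\sum_B\mu_B\chi_B\le w$ on $E$,

where $\chi_B$ is the incidence vector of $B$.

By (7) and the equivalence of separation and optimization [11, ch. 6], we can find an optimal vertex $a_E$ and an optimal dual solution with at most $m$ nonzero components. The time is polynomial in $|\mathcal R|$ and the input length.

Repeat the procedure at $E\setminus B$ for every block $B$ such that $\mu_B>0$ and $V_{E\setminus B}\ne\emptyset$. Finally, return the vector $a_E$ of least weight among all those found.

PROOF that the result is as stated in theorem (S): Every $a_E$ is valid by (6). Its encoding length is polynomial in $m$, because it is a vertex of a system with integer data at most $q$.

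Let $v$ minimize $v\cdot w$ over $V$. Suppose that the algorithm visits a set $E$ with $v\in V_E$, and that $a_E\cdot w>v\cdot w$. By duality, (9) and (5),

(10) $\beta\sum\lambda_r+\sum\mu_B=a_E\cdot w>v\cdot w\ge\beta\sum\lambda_r+\sum\mu_B\,v(B)$.

Hence $v(B)<1$ for some block with $\mu_B>0$. Since $v$ is a nonnegative integer vector, it vanishes on $B$. Therefore $v\in V_{E\setminus B}$, and the algorithm visits $E\setminus B$.

This can happen at most $D$ times. So some visited set has $a_E\cdot w\le v\cdot w$. ∎

The number of linear programs solved is at most $(m+1)^D$. It remains to choose lists and blocks for which both $D$ and $|\mathcal R|$ are small.

## Section 4

Here we obtain bound (b). We have $q=2$ and $\beta=1$. The matrix $A$ contains the negative of an identity matrix of order $n$, and $m=n+k$. Thus $V$ is an affine space of dimension at most $k$ over $\mathbb F_2$. Put $L=\lceil\sqrt k\,\rceil$.

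Regard each $i\in E$ as the function $v\mapsto v_i$ from $V_E$ to $\mathbb F_2$. Call a subset of $E$ *odd* if its functions sum to the constant 1. Let $\mathcal R$ list the incidence vectors of the odd sets with fewer than $L$ elements. Let the blocks be the sets of $L$ elements whose functions are linearly independent. The list can be built by at most $(m+1)^L$ tests in linear algebra.

Property (5) is immediate. Property (7) follows from the greedy algorithm for matroids.

For (6), take any $z\in\mathbb Z^n$. By (1), the part of the support of $r(z)$ that lies in $E$ is odd. Choose a minimal odd subset $R$ of it. The functions in $R$ are independent, since a nonempty subset summing to zero could be removed. So $R$ is listed or contains a block. In either case, (4) gives $a\cdot r(z)\ge a(R)\ge1$.

For (8), suppose that $B$ is a block and that $V_{E\setminus B}$ is nonempty. The $L$ affine functions in $B$ are independent and have a common zero, so their linear parts are independent. Hence $\dim V_{E\setminus B}=\dim V_E-L$.

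We may therefore take $D=\lfloor k/L\rfloor$. This proves theorem (S) with bound (b).

## Section 5

To obtain bound (a), we need a measure of the size of a set of rows which is governed by $n$ rather than $m$.

For a set $F$ of rows, let $\langle F\rangle$ be the subgroup of $(\mathbb Z/q\mathbb Z)^n$ generated by those rows of $A$. Let $f(F)$ be the number of prime factors of its order, counted with multiplicity. For prime $q$ this is the rank modulo $q$.

The function $f$ is nondecreasing and computable in polynomial time. It is submodular, because $|X+Y|\,|X\cap Y|=|X|\,|Y|$ for subgroups $X,Y$, and $\langle F\cap F'\rangle\subseteq\langle F\rangle\cap\langle F'\rangle$. With $h=\lceil\log_2q\rceil$, we have $f(\{i\})\le h$ and $f(F)\le nh$.

The *base polytope* of $E$ consists of the vectors $p\ge0$ on $E$ with $p(E)=f(E)$ and $p(F)\le f(F)$ for all $F\subseteq E$. We use three known facts about it.

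- Its vertices are the vectors of successive increments of $f$ along the orderings of $E$ [7].
- Its point $p=p^E$ of least Euclidean norm satisfies $p(F)=f(F)$ for every level set $F=\{i\in E:p_i\le\theta\}$ [10].
- This point, and an expression of it as a convex combination of at most $m$ vertices, can be found in polynomial time [10, 11].

Let $U_1,U_2,\dots$ be the supports of those vertices. By the first fact, $\langle U_j\rangle=\langle E\rangle$ for each $j$. So the components of $r(z)$ on any $U_j$ determine all its components on $E$. The vertices are integral, and averaging gives

(11) for every $R\subseteq E$, there is a $j$ with $|R\cap U_j|\le p(R)$.

Put
$$\Lambda=nh\ln(ehm),\qquad L=\big\lceil\sqrt{\Lambda/q}\,\big\rceil,\qquad K=q(L+h)+1 .$$
Let $\tilde p$ be $p$ rounded down to multiples of $1/m$. The blocks are the sets $B\subseteq E$ with $\tilde p(B)\ge L$. Property (7) holds by the usual dynamic program for a knapsack problem with polynomially bounded integer sizes.

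To build $\mathcal R$, take each $U_j$ and each vector of residues on $U_j$ with fewer than $K$ nonzero components. Decide by linear congruences whether that vector is the restriction of some $r(z)$. If so, list the restriction of $r(z)$ to $E$. There are at most $m(mq+1)^K$ trials. Property (5) follows from (1).

For (6), let $R$ be the part of the support of $r(z)$ that lies in $E$. If $p(R)<K$, then the restriction of $r(z)$ is listed, by (11). Otherwise $\tilde p(R)\ge q(L+h)$. A minimal block has $\tilde p$-weight less than $L+h$, so $R$ contains $q$ disjoint blocks. In this case (4) gives $a\cdot r(z)\ge q>\beta$.

For (8), define $\psi(\theta)=\theta\ln(eh/\theta)$, with $\psi(0)=0$, and put
$$\Phi(E)=\sum_{i\in E}\psi(p^E_i).$$
The function $\psi$ is concave and nonnegative on $[0,h]$. If $f(E)=0$, then $\Phi(E)=0$. Otherwise concavity gives $\Phi(E)\le f(E)\ln(ehm/f(E))$. Thus $0\le\Phi(E)\le\Lambda$. We claim that

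(12) $\Phi(E\setminus B)\le\Phi(E)-p^E(B)$ for every $B\subseteq E$.

PROOF: Let $p=p^E$, and let $p'$ be $p^{E\setminus B}$ extended by zeros. Then $p'(F)\le f(F)$ for all $F\subseteq E$. The level set on which $p$ vanishes has $f$-value zero, so $p'$ vanishes there too. We omit these indices.

For $i\notin B$, concavity gives
$$\psi(p'_i)\le\psi(p_i)+\psi'(p_i)(p'_i-p_i).$$
For $i\in B$ we have $p'_i=0$. Since $\psi(\theta)-\theta\psi'(\theta)=\theta$,
$$\psi(p'_i)=\psi(p_i)+\psi'(p_i)(p'_i-p_i)-p_i .$$
Summing, we obtain
$$\Phi(E\setminus B)\le\Phi(E)-p(B)+\sum_i\psi'(p_i)(p'_i-p_i).$$

The numbers $\psi'(p_i)=\ln(h/p_i)$ are nonnegative and decrease as $p_i$ increases. They therefore form a nonnegative combination of the incidence vectors of the level sets of $p$. On each such set $F$ we have $p'(F)\le f(F)=p(F)$. So the last sum is at most zero. ∎

Deleting a block thus lowers $\Phi$ by at least $L$, and we may take $D=\lfloor\Lambda/L\rfloor$. Since $q\le n<m$, both $D$ and $K$ are $O(\sqrt{qn\log q\,\log m})$. This completes the proof of theorem (S).

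## Section 6

We now deduce theorem (A). For an integer $t$, let $Q_t$ be the set of points of $P$ that satisfy $cx\ge t$ and all inequalities $a\cdot s(x)\ge\beta$. Here $\beta$ ranges from 1 to $q-1$, and $a$ ranges over the vectors that are valid for $\beta$ and have encoding length within the bound of theorem (S).

The polyhedron $Q_t$ is defined by inequalities of polynomial encoding length. It contains every integer point $z$ of $P$ with $cz\ge t$. For a polyhedron defined by such inequalities, the ellipsoid method finds a point or proves emptiness with polynomially many calls to a separation oracle [11, ch. 6]. Run this method on $Q_t$, and answer a query $y$ as follows.

If $y$ violates $Ax\le b$ or $cx\ge t$, return the violated inequality. Otherwise apply theorem (S) with $w=s(y)$, for every $\beta$ with $V^\beta\ne\emptyset$. If some resulting $a$ has $a\cdot w<\beta$, return its inequality. If none does, then $y$ satisfies every cut (2). In that case stop and *accept* $t$, with witness $y\in P_q$.

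Until we stop, all answers are correct for $Q_t$. If the method produces a point of $Q_t$, we query that point also, and it must lead to acceptance. So we either accept $t$, or prove that $Q_t$ is empty and *reject* $t$.

Choose an integer $t_0$ of polynomial encoding length with $|cx|<t_0$ on $P$. Then $t_0$ is rejected. If $-t_0$ is rejected, $P$ has no integer point. Otherwise binary search, keeping one accepted end and one rejected end, finds an accepted $t$ with $t+1$ rejected. This gives (3). The search does not need the answers to be monotone in $t$.

Finally suppose that $P_q=P_I$. Choose an integer $\rho$ of polynomial encoding length that exceeds $1+2\|x\|_\infty$ throughout $P$. Replace $c$ by
$$\rho^nc+(\rho^{n-1},\dots,\rho,1).$$
The new objective takes distinct values at distinct integer points of $P$, and its maximizer also maximizes $cx$. By (3), the point $y$ maximizes the new objective over $P_I$. So $y$ is that integer point. ∎

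## Section 7

We turn to the lower bound. Let $N$ be a perfect square, and put $\varepsilon=1/(16\sqrt N)$.

In the *noisy parity problem*, one is given a uniformly random $4N\times N$ matrix $G$ over $\mathbb F_2$ and a vector $u$. Either $u$ is uniform, or $u=Gg+e$, where $g$ is uniform and the bits of $e$ are independently 1 with probability $\varepsilon$. The *advantage* of a test is the absolute difference between its acceptance probabilities in the two cases. The best known tests with inverse polynomial advantage take time $2^{N^{1/2-o(1)}}$.

**THEOREM (H):** *Suppose that an algorithm decides whether $P$ has an integer point, for all bounded systems with $P_2=P_I$. Suppose that it takes time at most $T(n)$ on such systems with $n$ variables, at most $3n$ inequalities, and data of absolute value at most $n$. Then for every large square $N$, the noisy parity problem has a randomized test with advantage $\Omega(1/N)$ and running time $N^{O(1)}T(8N)$.*

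PROOF: Split the $4N$ coordinates into two sets $I$ and $J$ of size $2N$. Put
$$\delta=N\varepsilon,\qquad W=\lceil N^{1/4}\rceil,\qquad \omega(x)=x(I)+W\,x(J).$$
Given $G$ and $u$, compute a square 0,1-matrix $H$ of order $4N$ whose rows span, modulo 2, the space orthogonal to the columns of $G$. Let $\sigma$ be the 0,1-vector congruent to $Hu$. For each integer $t$ with $0\le t\le5\delta W$, consider

(13) $0\le x\le1,\quad y\ge0,\quad Hx-2y=\sigma,\quad\omega(x)\le t$.

Writing each equation as two inequalities, we get a bounded system with $8N$ variables and $20N+1$ inequalities. Run the supposed algorithm on each of these systems for at most $T(8N)$ steps. Accept if any run reports an integer point.

We first analyze this test when $G$ is *planted*. This means that its rows in $J$ form a uniform $2N\times N$ matrix $G_0$, and its rows in $I$ form $MG_0$. Here $M$ is an $I\times J$ matrix whose entries are independently 1 with probability $\varepsilon$. For $i\in I$, put
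$$C_i=\{i\}\cup\{j\in J:M_{ij}=1\}.$$
The incidence vector of $C_i$ is a sum of rows of $H$ modulo 2. By Chernoff's bound, with probability $1-o(1)$,

(14) every column of $M$ has between $\delta$ and $4\delta$ ones.

*Suppose that $u$ is uniform.* The parities of $u$ on the sets $C_i$ are independent and uniform. So with probability $1-o(1)$, at least $N/2$ of them are odd.

For each odd one, add the slacks of the equations whose rows sum to $C_i$ and the slacks $x_l$ for $l\in C_i$. The sum has even coefficients and an odd constant term. Thus $x(C_i)\ge1$ on $P_2$.

Summing these inequalities, and using (14) and $\omega(x)\le5\delta W$, gives
$$N/2\le x(I)+4\delta\,x(J)\le5\delta W+20\delta^2=o(N)+20N/256 .$$
This is impossible for large $N$. Hence $P_2=P_I=\emptyset$ for every $t$, and the test rejects.

*Suppose that $u=Gg+e$.* Let $e_I\subseteq I$ and $e_J\subseteq J$ be the two parts of the support of $e$. With probability $1-o(1)$, the following also hold.

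(15) $|e_I|\le4\delta$ and $|e_J|\le4\delta$.

(16) Each row of $M$ has at most $\ln N$ ones in the columns $e_J$. Each column of $M$ has at most $\ln N$ ones in the rows $e_I$.

(17) For each $j\in J$, at most $\delta/8$ pairs $(i,j')$ satisfy $j'\in e_J\setminus\{j\}$ and $M_{ij}=M_{ij'}=1$.

Indeed, (15) follows from Chernoff's bound. Given such an $e$, each count in (16) is binomial with mean at most $4\delta\varepsilon<1$, so it reaches an integer $\ell$ with probability at most $1/\ell!$. Given $e$ and a column $j$ satisfying (14), the count in (17) is binomial with mean at most $(4\delta)^2\varepsilon=\delta/16$. Chernoff's bound applies to it, and a union bound over rows and columns gives all the claims.

Take $t=\omega(e)$, which is in the permitted range by (15). System (13) has an integer solution with $x=e$. For any point of $P_2$, put $d_l=|x_l-e_l|$. Both $d_l$ and $1-d_l$ are slacks of (13).

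Fix $l\in C_i$. Add the slacks of the equations whose rows sum to $C_i$, the slack $1-d_l$, and the slacks $d_{l'}$ for $l'\in C_i\setminus\{l\}$. This sum has even coefficients and takes the value 1 at the integer solution. So it defines a parity cut, which reads

(18) $d_l\le d(C_i\setminus\{l\})$.

Sum (18) over $l=i\in e_I$. Separately, sum it over all pairs $(l,i)$ with $l\in e_J\cap C_i$. By (14), (16) and (17), we get
$$d(e_I)\le(\ln N)\,d(J),\qquad \delta\,d(e_J)\le(\ln N)\,d(I)+\tfrac{\delta}{8}\,d(J).$$
Since $W\ln N/\delta$ and $(\ln N)/W$ tend to zero, $d(e_I)+W\,d(e_J)\le\omega(d)/4$ for large $N$. Therefore
$$\omega(x)=\omega(e)+\omega(d)-2\big(d(e_I)+W\,d(e_J)\big)\ge\omega(e)+\omega(d)/2 .$$
The constraint $\omega(x)\le t$ now forces $d=0$. So $P_2$ is a single integer point, and the test accepts.

*It remains to remove the planting.* Consider the following four experiments, in order:

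1. planted $G$ and noisy $u$;
2. uniform $G$ and noisy $u$;
3. uniform $G$ and uniform $u$;
4. planted $G$ and uniform $u$.

The first and last acceptance probabilities differ by $1-o(1)$. So two consecutive ones differ by at least $1/4$. If these are the middle two, we have the required test.

Otherwise, by generating $u$ ourselves, we distinguish a planted $G$ from a uniform $G$ with advantage at least $1/4$. Replace the $2N$ rows of $MG_0$ by uniform rows one at a time, and choose one of these steps at random. We then distinguish $(G_0,e'^{\mathsf T}G_0)$ from $G_0$ with a uniform row, with advantage at least $1/(8N)$. Here $e'$ has length $2N$ and noise rate $\varepsilon$.

Now let $(G',u')$ be the first $2N$ rows of a noisy parity instance. Except with probability $2^{-\Omega(N)}$, the matrix $G'$ has rank $N$. Choose $G_0$ uniformly among the $2N\times N$ matrices of rank $N$ with $G'^{\mathsf T}G_0=0$. Its distribution is within $2^{-\Omega(N)}$ of uniform. The row $u'^{\mathsf T}G_0$ equals $e'^{\mathsf T}G_0$ in the noisy case and is uniform in the other case. This gives the required test. ∎

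The systems (13) are of the form in (b), with $k=12N+1$. So an algorithm with time $2^{O(n^\gamma)}$ or $2^{O(k^\gamma)}$ times a polynomial, for a constant $\gamma<1/2$, would solve the noisy parity problem in time $2^{O(N^\gamma)}$ times a polynomial.

## Section 8

Theorem (A) extends to all Chvátal cuts when the subdeterminants are moderate. The *Chvátal closure* of $P$ is defined by the inequalities $cx\le\lfloor\max_P cx\rfloor$ for all integer vectors $c$.

**THEOREM (D):** *Suppose that $P$ is bounded and that all subdeterminants of $A$ have absolute value at most $\Delta$, for a given $\Delta$ with $2\le\Delta\le n$. Then theorem (A) holds with the Chvátal closure in place of $P_q$, and with the factor $m^{O(\sqrt{\Delta n\log\Delta\,\log m})}$ in the running time.*

PROOF: For an integer vector $c$, take an optimal dual solution $\pi$ of $\max_Pcx$ that is supported on independent rows. By Cramer's rule, $q\pi$ is integral for some $q\le\Delta$. Let $v$ be its residue modulo $q$.

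The inequality $cx\le\lfloor\pi b\rfloor$ is the sum of $(vA/q)x\le\lfloor vb/q\rfloor$ and nonnegative multiples of the given inequalities. The former is a cut modulo $q$, or else it holds on $P$. Hence the Chvátal closure is $P_2\cap\dots\cap P_\Delta$. Apply theorem (S) for all these moduli in section 6. ∎

The method of section 3 needs no arithmetic structure, and in that generality the square root is necessary unconditionally. Let $\mathcal F$ be a nonempty family of nonempty subsets of an $m$-set, closed under taking supersets and given by a membership oracle. For rational weights $w\ge0$, let $\tau$ be the least weight of a set meeting every member. Let $\tau^*$ be the least value of $a\cdot w$ over vectors $a\ge0$ with $a(X)\ge1$ for all $X\in\mathcal F$.

**THEOREM (C):** *A number between $\tau^*$ and $\tau$ can be found with $m^{O(\sqrt m)}$ queries, in that time multiplied by a polynomial. In particular, $\tau$ can be found whenever $\tau=\tau^*$. Any bounded-error algorithm that finds such a number for all families needs $2^{\Omega(\sqrt m)}$ queries.*

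PROOF: Use section 3 with $\beta=1$. Let $V$ consist of the incidence vectors of the sets meeting every member, and call $a$ valid if it is feasible for $\tau^*$. Then $V_E$ is nonempty exactly when the complement $\bar E$ is not in $\mathcal F$.

With $L=\lceil\sqrt m\,\rceil$, list the sets $R\subseteq E$ such that $|R|<L$ and $R\cup\bar E\in\mathcal F$. Let all $L$-subsets of $E$ be blocks. For $X\in\mathcal F$, the set $X\cap E$ is listed or contains a block. Properties (5) through (8) follow, with $D=\lfloor m/L\rfloor$.

For the lower bound, take $m=\ell^2$ and unit weights. Start with the family of sets having more than $m/2$ elements, and alter it in one of two ways.

- Choose a random partition into $\ell$ parts of size $\ell$, and add all sets that contain a part. Then $\tau^*\ge\ell$.
- Choose a random set of size $\ell-1$, and remove all sets that miss it. Then $\tau\le\ell-1$.

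In each case, a fixed query reveals the alteration with probability at most $\ell\,2^{-\ell}$. Distinguishing the two cases thus takes $\Omega(2^\ell/\ell)$ queries. ∎

Theorem (H) is conditional, and its programs have general integer variables. We have not obtained a subexponential algorithm for systems that need two rounds of parity cuts.
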